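# Gap-Free Principal Component Projection at Typical Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for projecting a vector onto the principal components of a matrix $A$ whose squared singular values exceed a threshold $\lambda$. Its cost depends on the effective dimension $r$ of ridge regression and on the *crowding* $\Phi=r+\sum_j\sigma_j^2/|\sigma_j^2-\lambda|$. In exact arithmetic, it uses polylogarithmically many matrix-vector products and $\tilde O(r\Phi^2)$ entry reads and other operations. It approximates the true orthogonal projection to high precision, solves principal component regression, and counts the retained components exactly.

For every matrix, nine tenths of the thresholds in $[\lambda,2\lambda]$ have $\Phi=\tilde O(r)$. At these thresholds the running time is $\tilde O(\operatorname{nnz}(A)+r^3)$, with no assumption on the spectral gap. A rank can be prescribed in place of a threshold. For the spectrum $\sigma_j^2=j^{-\alpha}$ with fixed $\alpha>1$, both rank-$k$ regression and the $k$-th principal component take time $\tilde O(\operatorname{nnz}(A)+k^3)$.

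We also prove a matching lower bound. When $6r\le\Phi\le\operatorname{poly}(r)$, an algorithm limited to polylogarithmically many products must read $\tilde\Omega(r\Phi^2)$ entries in the worst case.

## 1 Introduction

Frostig, Musco, Musco and Sidford [FMMS16] showed that a vector can be projected onto the top $k$ principal components of a matrix without running principal component analysis (PCA). Their algorithm calls a ridge regression routine a number of times that depends on the relative spectral gap $\gamma$ at the threshold, and not on $k$. Later algorithms improve this dependence [AL17, MMS18, JS19], but all of them pay polynomially in $1/\gamma$. We ask:

> *Can a true principal component projection be as cheap as one ridge regression, on a matrix with no pronounced gap?*

Sketching with classical matrix multiplication solves ridge regression in time $\tilde O(\operatorname{nnz}(A)+r^3)$, where $r$ is the effective dimension. We obtain the same bound for projection, on every matrix and at most choices of the threshold.

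### 1.1 Motivation: the gap hides the rank

Let $A\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Write $P_\lambda$ for the orthogonal projector onto the right singular vectors with $\sigma_j^2>\lambda$, and put $A_\lambda=AP_\lambda$. *Principal component projection* asks for $P_\lambda y$. *Principal component regression* (PCR) asks for $A_\lambda^\dagger b$. The gap is
$$\gamma=\min\{1,\ \min_j|\sigma_j^2/\lambda-1|\}.$$

A smoothly decaying spectrum has no large gaps. If $\sigma_j^2=j^{-\alpha}$ for a fixed $\alpha>1$, every threshold that retains $k$ components has $\gamma=O(1/k)$. A factor $1/\gamma$ then restores the dependence on $k$ that avoiding PCA was meant to remove. With the threshold midway between $\sigma_k^2$ and $\sigma_{k+1}^2$, the bounds for this spectrum are as follows.

| Method | Time, up to logarithms |
|---|---|
| [FMMS16] | $k^2\operatorname{nnz}(A)+d\,k^{\alpha+2}$ |
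| [AL17, MMS18] | $k\operatorname{nnz}(A)+d\,k^{\alpha+1}$ |
| [JS19] | $\operatorname{nnz}(A)+\sqrt{\operatorname{nnz}(A)\,d}\;k^{\alpha+1}$ |
| This paper | $\operatorname{nnz}(A)+k^3$ |

The earlier algorithms can be run with a parameter $\gamma$ larger than the true gap. They then apply a soft filter, which need not be close to an orthogonal projector.

### 1.2 A first approximation: sampling

A sample of $\tilde O(r/\gamma^2)$ rows approximates $A^\top A+\lambda I$ to relative error $\gamma$. For $\gamma\approx1/r$ this is already $r^3$ rows.

Such a sample is equally accurate in all directions, which is wasteful. A direction whose eigenvalue is at relative distance $\delta$ from $\lambda$ only has to be resolved at scale $\delta$. At a typical threshold there are about $r\delta$ such directions.

We reduce the problem to an implicit indefinite matrix $S$ of order $O(r)$. An unbiased estimate of a product with $S$, up to a negligible truncation error, costs $\tilde O(r^2)$. At a typical threshold, and with suitable sampling probabilities, $\tilde O(1/\delta)$ estimates resolve a direction at scale $\delta$. Each scale therefore costs about $r\delta\cdot\delta^{-1}\cdot r^2=r^3$, and there are logarithmically many scales.

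### 1.3 Main result: from gaps to crowding

Define the *effective dimension* and the *crowding* by
$$r(\lambda)=1+\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad \Phi(\lambda)=r(\lambda)+\sum_j\frac{\sigma_j^2}{|\sigma_j^2-\lambda|}.$$
Let $\Phi_q(\lambda)$ be $\Phi(\lambda)$ with the $q$ largest terms of the last sum deleted.

A *pass* is one product with $A$ or $A^\top$, together with $O(n+d)$ arithmetic. An *operation* is one arithmetic step or one read of an entry of $A$. Arithmetic is exact. The notation $\tilde O$ hides logarithmic factors, including those in $1/\gamma$ and $1/\epsilon$; see Section 2.

**Theorem 1 (Projection, regression and counting).** *Let $\lambda>0$ not be an eigenvalue of $A^\top A$, and let $q\ge0$ be an integer. With high probability, Algorithm 1 uses $\tilde O(q+1)$ passes and $\tilde O(r(\lambda)\Phi_q(\lambda)^2)$ operations, and returns the rank of $P_\lambda$ together with a data structure. Given any $y$ or $b$, the data structure uses $\tilde O(1)$ passes and $\tilde O(r(\lambda)^2)$ operations to return $x$ with, respectively,*
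$$\|x-P_\lambda y\|_2\le\epsilon\|y\|_2\qquad\text{or}\qquad\|x-A_\lambda^\dagger b\|_2\le\epsilon\|b\|_2/\sigma_1 .$$

With $q=2$, for instance, the two eigenvalues adjacent to $\lambda$ can approach it at only logarithmic cost. The polynomial cost comes from having many eigenvalues nearby. No matrix can be crowded in this way at most of its thresholds.

**Corollary 2 (No gap assumption).** *Let $A$ and $\lambda>0$ be arbitrary, let $r=r(\lambda)$, and let $0<\theta\le1$. A uniformly random $\lambda'\in[\lambda,(1+\theta)\lambda]$ has $\Phi(\lambda')=O((r/\theta)\log(2r/\theta))$ with probability at least $0.9$. With high probability, one can find a threshold in this interval and perform the tasks of Theorem 1 at that threshold in time*
$$\tilde O(\operatorname{nnz}(A)+r^3/\theta^2).$$

The number of components is often prescribed in place of the threshold.

**Corollary 3 (Prescribed rank).** *Suppose $\sigma_k>\sigma_{k+1}$, and let $\lambda_k=(\sigma_k^2+\sigma_{k+1}^2)/2$. The guarantees of Theorem 1 for $\lambda=\lambda_k$ can be obtained given $k$, without knowing $\lambda_k$. If also $\sigma_{k-1}>\sigma_k$, the costs for $k-1$ and $k$ together suffice to find the $k$-th principal component, up to sign and error $\epsilon$. For $\sigma_j^2=j^{-\alpha}$ with fixed $\alpha>1$, each task takes time $\tilde O(\operatorname{nnz}(A)+k^3)$.*

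Theorem 1 uses only products and entries. It therefore also applies to dense matrices with fast products, such as Toeplitz matrices and centered sparse data. In this access model, the term $r\Phi^2$ is necessary.

**Theorem 4 (Lower bound).** *There is a constant $C$ with the following property. Let $q\ge1$, $d\ge(2q)^C$ and $\bar\Phi\ge6d$ be integers. Suppose a randomized adaptive algorithm for $\bar\Phi^2\times d$ matrices uses at most $q$ exact products with $A$ or $A^\top$. Suppose that, whenever $\Phi(\lambda)\le\bar\Phi$, it returns the rank of $P_\lambda$ with probability at least $0.9$. Then in the worst case it reads at least*
$$d\,\bar\Phi^2/(2q)^C$$
*entries. The same holds for computing $P_\lambda y$ to error $\|y\|_2/(10d)$.*

The hard inputs have $r=\Theta(d)$ and $\sigma_1^2/\lambda=O(1)$. Thus, with polylogarithmically many products and $\Phi=\tilde O(r)$, projection requires $\tilde\Theta(r^3)$ entries in the worst case. Ridge regression needs only $\tilde O(r^2)$ entries (Section 3.2). In particular, fast matrix multiplication cannot lower the exponent in Theorem 1 within this model.

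Our algorithm needs entry access, so it is not a black-box reduction to ridge regression. The reductions of [FMMS16, AL17] can still be faster when the gap and $r$ are both large. We do not analyze rounding errors. Theorem 4 concerns a prescribed threshold, and does not cover one that the algorithm chooses.

### 1.4 Related work

Allen-Zhu and Li [AL17] reduced the number of ridge regressions from $\tilde O(\gamma^{-2})$ to $\tilde O(\gamma^{-1})$. The Lanczos method attains the same bound [MMS18].

The closest result to ours is by Jin and Sidford [JS19]. They combine rational approximation with variance reduction to obtain time
$$\tilde O\big(\operatorname{nnz}(A)+\sqrt{\operatorname{nnz}(A)\,d\,\operatorname{sr}(A)}\;\sigma_1^2/(\lambda\gamma)\big),$$
where $\operatorname{sr}$ is the stable rank. We follow them in reducing projection to a few shifted systems, although we use a contour integral as in [Pol09]. Mor-Yosef and Avron [MA19] give sketching algorithms for a relaxed form of PCR, including one in input sparsity time, with polynomial dependence on the gap and the sketching accuracy. For sketched ridge regression and related solvers, see [ACW17, DS25].

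Several of our tools are known.

- The crude factorization uses length-squared sampling [FKV04] with a gradually decreasing regularizer, in the spirit of [KLMMS14, CMM17].
- Evaluating a matrix polynomial through sampled submatrices is standard in quantum-inspired algorithms [BT24].
- Dyadic bands of eigenvalues, and the heavy tails of sampled submatrices, appear in sublinear eigenvalue estimation [BDDMR24, SW25]. We handle the tails by Minsker's truncation method [Min18].
- Measuring the perturbation of an indefinite matrix against its absolute value goes back to [VS93]. Lemma 10 is a relative analogue of Kato's logarithmic continuity bound [Kat73].

The new step is to resample separately at each distance from the threshold, with probabilities obtained from the previous scale.

The lower bound uses the smallest singular value of a Gaussian matrix, as Braverman et al. [BHSW20] do for products alone. Chakrabarti et al. [CHKO26] prove lower bounds for entry and sampling access without products. We must handle both kinds of query, since an exact product can cancel the noise in entries that have been read.

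### 1.5 Paper layout

- **Section 2:** Cost model and standard tools.
- **Section 3:** Reduction to a small matrix, and proofs of Theorem 1 and Corollary 2.
- **Section 4:** Finding the threshold for a given rank.
- **Section 5:** The multiscale approximation of the small matrix.
- **Section 6:** The lower bound.

Two lemmas are proved in the appendices.

## 2 Preliminaries

**Cost model.** We work in exact real arithmetic with random sampling. An SVD or eigendecomposition of an explicit matrix of order $m$ costs $\tilde O(m^3)$. In running times for sparse matrices we assume $n+d=O(\operatorname{nnz}(A))$.

"With high probability" means with probability $1-p$, for any chosen $p$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1+\sigma_1^2/\lambda$, $1/p$, and the inverses of the gap and accuracy parameters present in the statement. Each randomized step is run with failure probability small enough for a union bound over all steps.

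**Notation.** An unmarked norm is Euclidean or spectral. We write $\pm M\preceq N$ for $-N\preceq M\preceq N$, and a scalar added to a matrix denotes a multiple of $I$. The $i$-th row of $F$ is $F_i$. Singular values are padded with zeros. The *dilation* of $Z$ is $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$.

**Sampling.** We use the matrix Bernstein inequality [Tro12]. If the $Z_i$ are independent, centered, symmetric matrices of order $m$, with $\|Z_i\|\le L$ and $\|\sum\mathbb EZ_i^2\|\le v$, then
$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge x\Big]\le2m\exp\big(-x^2/(2v+2Lx/3)\big).$$

Let $\pi$ be a distribution with full support. A *sampling matrix* is $\Pi=\frac1b\sum_{a=1}^b e_{i_a}e_{i_a}^\top/\pi_{i_a}$, where the $i_a\sim\pi$ are independent. Thus $\mathbb E\Pi=I$.

Multiplying $F$ by $\tilde O(1)$ Gaussian vectors estimates every $\|F_i\|^2$ within a factor of two. After mixing with the uniform distribution, this gives $\pi_i\ge\|F_i\|^2/(8\|F\|_F^2)$. If $\|F\|=O(1)$, then for any fixed $\xi>0$, Bernstein's inequality shows that $b=\tilde O(1+\|F\|_F^2)$ draws give
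$$\|F^\top(\Pi-I)F\|\le\xi.\tag{1}$$

**Relative approximation.** For symmetric $S$, let $|S|_\delta=(S^2+\delta^2)^{1/2}$. A symmetric $\tilde S$ is an *$(\eta,\delta)$-approximation* of $S$ if $\pm(\tilde S-S)\preceq\eta|S|_\delta$. For $\eta<1$, the maps $s\mapsto s\pm\eta(|s|+\delta)$ are increasing. Hence corresponding ordered eigenvalues satisfy
$$|\tilde s-s|\le\eta(|s|+\delta).\tag{2}$$

**Gaussian matrices.** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ [DS01]. A square one of order $w$ satisfies $\Pr[\sigma_{\min}\le x]\le2.35\,x\sqrt w$ [SST06].

## 3 From a small indefinite matrix to projection and regression

### 3.1 The small matrix

Fix $c=10^{-3}$. We begin with an implicit factorization of constant accuracy, proved in Appendix A.

**Lemma 5 (Crude factorization).** *Given $\tau>0$, put $r=r(\tau^2)$. With high probability, $\tilde O(1)$ passes and $\tilde O(r^3)$ operations, of which $\tilde O(r^2)$ are entry reads, produce a decomposition $A=U\Sigma V^\top+E_A$ such that:*

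1. *$\Sigma\succeq\tau I$ is diagonal, with nonincreasing entries, and has order $\ell=O(r)$;*
2. *$\|U^\top U-I\|\le c$ and $\|V^\top V-I\|\le c$;*
3. *$\|E_A\|\le2\tau$ and $\|E_A\|_F^2=O(r\tau^2)$;*
4. *$U=AT_1$ and $V=A^\top T_2$, where $T_1,T_2$ are explicit and have $\tilde O(r)$ nonzero rows.*

Rescale so that $\lambda=1$, and apply the lemma with $\tau=c/2$. Note that $r(\tau^2)=O(r(1))$. Let $H,D,E$ be the dilations of $A,\Sigma,E_A$, and let $X=\operatorname{diag}(U,V)$. Then
$$H=XDX^\top+E,\qquad\|E\|\le c,\qquad\|E\|_F^2=O(r),\qquad\|D^{-1}\|=O(1).$$
A product with $X$, $X^\top$ or $E$ costs $O(1)$ passes and $\tilde O(r^2)$ operations. If $\ell=0$ then $P_\lambda=0$, so assume $\ell\ge1$.

For complex $z$ with $|z|\ge1/2$, define
$$S(z)=X^\top(z-E)^{-1}X-D^{-1},\qquad S=S(1).$$
The resolvent identity gives
$$S(z)-S(z')=\Big(\frac1z-\frac1{z'}\Big)X^\top(I-E/z)^{-1}(I-E/z')^{-1}X=\Big(\frac1z-\frac1{z'}\Big)(I+\Theta),\tag{3}$$
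where $\|\Theta\|\le(1+c)(1-2c)^{-2}-1\le0.01$.

**Lemma 6 (Spectrum of $S$).** *The $\ell$ largest eigenvalues of $S$ are at least $0.99$. Denote the others by $s_1\ge\dots\ge s_\ell$. If $\sigma_j\ge1/2$, then $j\le\ell$ and*
$$|s_j-(1-1/\sigma_j)|\le0.01\,|1-1/\sigma_j|.$$
*If $j\le\ell$ and $\sigma_j<1/2$, then $s_j\le-0.99$.*

*Proof.* The matrix $D^{-1}$ has $\ell$ eigenvalues of each sign, and $X^\top(I-E)^{-1}X\succeq0.99I$. This proves the first claim. Also $\sigma_{\ell+1}\le\|E_A\|\le c$.

For real $t\ge1/2$, the matrix
$$\begin{pmatrix}t-E&X\\X^\top&D^{-1}\end{pmatrix}$$
has Schur complements $-S(t)$ and $t-H$. Inertia is additive over Schur complements, and $t-E\succ0$. So $S(t)$ has $\ell+\#\{j:\sigma_j>t\}$ positive eigenvalues and $\#\{j:\sigma_j=t\}$ zero eigenvalues. Its $(\ell+j)$-th largest eigenvalue therefore has the sign of $\sigma_j-t$.

Now apply Weyl's inequalities to (3), with $z=1$ and $z'=\max\{\sigma_j,1/2\}$. ∎

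Let $\Phi_{q,\delta}$ be $\Phi_q$ with each term $\sigma_j^2/|\sigma_j^2-\lambda|$ capped at $1/\delta$. The following is our main lemma. It is proved in Section 5.

**Lemma 7 (Approximating $S$).** *For $0<\delta\le1$, with high probability, $\tilde O(q+1)$ passes and $\tilde O(r\Phi_{q,\delta}^2)$ operations produce an explicit $(0.01,\delta)$-approximation of $S$. The hidden factors do not depend on $\gamma$.*

### 3.2 The algorithm

> **Algorithm 1** (normalized to $\lambda=1$)
>
> *Preprocessing.*
> 1. Compute the factorization of Lemma 5 with $\tau=c/2$.
> 2. For $\delta=1,\frac12,\frac14,\dots$, compute $\tilde S$ by Lemma 7. Stop when all its eigenvalues have modulus at least $2\delta$.
> 3. Store the eigendecomposition of $\tilde S$. Return its number of positive eigenvalues minus $\ell$.
>
> *Regression on $b$.* Approximate $\frac1{2\pi}\int_{-\pi}^{\pi}(A^\top A-e^{i\psi})^{-1}A^\top b\,d\psi$ by quadrature. Evaluate each node by (4) below with $z=e^{i\psi/2}$, preconditioning $S(z)$ by $\tilde S+1/z-1$.
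>
> *Projection of $y$.* Run regression on $b=Ay$.

*Proof of Theorem 1.*

**Counting.** By Lemma 6, all eigenvalues of $S$ have modulus $\Omega(\gamma)$. By (2), the loop therefore stops with $\delta=\Omega(\gamma)$. Since $\Phi_{q,\delta}\le\Phi_q$, the preprocessing has the stated cost.

When the loop stops, (2) shows that all eigenvalues of $S$ have modulus at least $\delta$. Thus $\pm(\tilde S-S)\preceq0.02|S|$, and the two matrices have the same inertia. By Lemma 6, the count is correct and $\gamma\ge\delta/2$.

**Shifted systems.** Let $z=e^{i\psi/2}$ with $|\psi|\le\pi$, and let $R=(z-E)^{-1}$. The Woodbury identity reads
$$(z-H)^{-1}=R-RX\,S(z)^{-1}X^\top R.\tag{4}$$
The lower block of $(z-H)^{-1}\binom b0$ is $-(A^\top A-z^2)^{-1}A^\top b$. So it suffices to solve systems in $S(z)$.

Put $w=1/z-1$ and $N=|S|+|w|$. Since $|\operatorname{Re}w|\le|w|/\sqrt2$, every real $s$ satisfies $|s+w|\ge(|s|+|w|)/3$. After multiplication on both sides by $N^{-1/2}$:

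- $S+w$ has smallest singular value at least $1/3$;
- $S(z)-(S+w)$ has norm at most $0.01$, by (3);
- $\tilde S-S$ has norm at most $0.02$.

Hence $\|S(z)^{-1}\|=O(1/\delta)$. Moreover, the iteration
$$u\leftarrow u+(\tilde S+w)^{-1}\big(f-S(z)u\big)$$
contracts $\|N^{1/2}(u-S(z)^{-1}f)\|$ by a factor $0.03/(1/3-0.02)<1/10$.

Replace $R$ throughout by $h$ terms of its Neumann series. This changes $R$ and $S(z)$ by $O(c^h)$, and it changes (4) by $O(c^h/\delta^2)$. Logarithmic $h$ and logarithmically many iterations thus give any desired accuracy. The cost is $\tilde O(1)$ passes and $\tilde O(r^2)$ operations.

**Quadrature.** For $\mu\ge0$, the mean of $(\mu-e^{i\psi})^{-1}$ over $\psi\in[-\pi,\pi]$ is $1/\mu$ if $\mu>1$, and $0$ if $\mu<1$. So the integral in Algorithm 1 equals $A_\lambda^\dagger b$.

Let $\mu$ be an eigenvalue of $A^\top A$, and let $\psi_0\in[-\pi,\pi]$. Then $|\mu-e^{i\psi_0}|\ge\max\{\delta,|\psi_0|\}/\pi$. The scalar integrand is therefore analytic and $O(1/\delta)$ on the disc of radius $\max\{\delta,|\psi_0|\}/10$ about $\psi_0$.

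Partition $[-\pi,\pi]$ into $O(\log(2/\delta))$ intervals, each lying within half the radius of one such disc. Use $m$-point Gauss quadrature on each. The rule has positive weights and is exact below degree $2m$. Comparison with the Taylor polynomial bounds the total error by $O(4^{-m}/\delta)$, uniformly in $\mu$.

Thus $\tilde O(1)$ nodes give error $\epsilon\|b\|/\sigma_1$. Finally, $P_\lambda y=A_\lambda^\dagger Ay$. ∎

Ridge regression itself is the case $z=i$ of (4). Letting $z'\to\infty$ in (3) shows that $S(i)$ is within $0.01$ of $-i-D^{-1}$, whose singular values are at least $1$. So ridge regression needs only Lemma 5, and reads $\tilde O(r^2)$ entries.

### 3.3 Choosing $\lambda$

*Proof of Corollary 2.* We have $r(\lambda')\le r$. Eigenvalues of $A^\top A$ outside $[\lambda/2,4\lambda]$ contribute $O(r)$ to $\Phi(\lambda')$, and at most $3r$ eigenvalues lie inside.

Let $a=\theta\lambda/(120r)$. With probability at least $0.95$, no eigenvalue is within $a$ of $\lambda'$. For each eigenvalue $\mu\in[\lambda/2,4\lambda]$,
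$$\mathbb E\,\frac{\mu}{\max\{|\mu-\lambda'|,a\}}=O\big(\theta^{-1}\log(2r/\theta)\big).$$
Summing and applying Markov's inequality proves the bound on $\Phi(\lambda')$. On the same event the gap is $\Omega(\theta/r)$, so the logarithmic factors are also controlled.

Run Algorithm 1 with $q=0$ at $O(\log(2/p))$ independent thresholds, interleaving the steps, and keep the first run that finishes. ∎

## 4 From thresholds to ranks

Lemma 7 estimates the distance from the threshold to each nearby singular value. This lets us move the threshold toward $\sigma_k$.

*Proof of Corollary 3.* Apply Lemma 5 for successively halved $\tau$, starting from $\tau\approx\|A\|_F$, until $k\le\ell$ and $\Sigma_{kk}\ge1000\tau$. We always have $\sigma_{\ell+1}\le2\tau$, and $|\sigma_k-\Sigma_{kk}|\le c\Sigma_{kk}+2\tau$ when $k\le\ell$. So the process stops with $\tau=\Omega(\sigma_k)$, and $t=\Sigma_{kk}$ satisfies
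$$|1-t/\sigma_k|\le\delta\tag{5}$$
with $\delta=0.01$.

Now repeat the following step. Apply Lemmas 5 and 7 to $A/t$ at resolution $\delta$. Let $\tilde s_j$ be the $(\ell+j)$-th largest eigenvalue of $\tilde S$, or $-1$ if $j>\ell$. If $\tilde s_{k+1}\le-10\delta$, stop and return $t_*=(1-3\delta)t$. Otherwise replace $(t,\delta)$ by $((1+\tilde s_k)t,\ \delta/2)$.

**Correctness.** Let $x_j=1-t/\sigma_j$. By Lemma 6 and (2), $|\tilde s_j-x_j|\le0.03(|x_j|+\delta)$ when $\sigma_j\ge t/2$, and $\tilde s_j\le-0.9$ otherwise. After an update, the left side of (5) is
$$|x_k-\tilde s_k+x_k\tilde s_k|\le0.06\delta+1.06\delta^2\le\delta/2.$$
So (5) is maintained.

On stopping, $x_{k+1}\le-9\delta$. Hence $\sigma_{k+1}\le(1-8\delta)t$, while $\sigma_k\ge(1-\delta)t$. Thus $t_*$ separates $\sigma_k$ from $\sigma_{k+1}$ and is at distance at least $2\delta t$ from both.

**Cost.** Let $g=1-\sigma_{k+1}/\sigma_k$. If $g\ge20\delta$, then $x_{k+1}\le-19\delta$ and the loop stops. So every round has $\delta=\Omega(g)$. It follows that $t^2=\Theta(\lambda_k)$ and $|t^2-\lambda_k|=O(\delta\lambda_k)$, and likewise for $t_*$. These imply, for all $\mu\ge0$,
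$$\min\Big\{\frac1\delta,\frac{\mu}{|\mu-t^2|}\Big\}=O\Big(\frac{\mu}{|\mu-\lambda_k|}\Big).$$
For $\mu\le t^2/2$ this is immediate. For larger $\mu$, use $|\mu-\lambda_k|\le|\mu-t^2|+O(\delta\mu)$.

Therefore $\Phi_{q,\delta}(t^2)=O(\Phi_q(\lambda_k))$ in every round. At $t_*$ each uncapped term is already $O(1/\delta)$, so $\Phi_q(t_*^2)=O(\Phi_q(\lambda_k))$. We finish by running Algorithm 1 at $t_*^2$.

**One component.** Let $v_k$ be the $k$-th principal component, and let $y$ be a random unit vector. The rank-$k$ and rank-$(k-1)$ projections of $y$ differ by $\langle v_k,y\rangle v_k$. The coefficient has modulus $\Omega(p/\sqrt d)$ with probability $1-p$. Computing both projections to error $O(\epsilon p/\sqrt d)$ and normalizing their difference gives $\pm v_k$ to error $\epsilon$.

**Power laws.** If $\sigma_j^2=j^{-\alpha}$, then $r(\lambda_k)=O(k)$. The $j$-th crowding term is $O(1)$ for $j\le k/2$. It is $O(k/(1+|j-k|))$ for $k/2<j<2k$, and $O((k/j)^\alpha)$ afterwards. So $\Phi(\lambda_k)=O(k\log2k)$. ∎

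## 5 Approximating the small matrix

We prove Lemma 7 in three steps. Section 5.1 estimates one weighted block of $S$. Section 5.2 assembles the blocks, given weights comparable to $|S|_\delta$. Section 5.3 obtains these weights from the approximation at the previous scale.

### 5.1 Estimating one block

**Lemma 8.** *Let $F$ and $G$ be explicit matrices with $2\ell$ rows and at most $2\ell$ columns, with $\|F^\top SG\|\le2$. Suppose $G$ has $m$ columns, and put*
$$v=\|F\|_F^2\|G\|^2+\|F\|^2\|G\|_F^2.$$
*For $0<\eta\le1$, with high probability one can estimate $F^\top SG$ to spectral error $\eta$ using $\tilde O(1)$ passes and $\tilde O(\eta^{-2}rm(r+v))$ operations. Here $\tilde O$ also hides logarithms of $2+v$.*

*Proof.* Choose $h=O(\log((2+v)/\eta))$ so that replacing $(I-E)^{-1}$ by $\sum_{t\le h}E^t$ changes $F^\top SG$ by at most $\eta/2$.

By Lemma 5, $X=HT$ for an explicit $T$ with $\tilde O(r)$ nonzero rows. Choose an integer $\rho=\tilde O(r)$ that is at least $8\|E\|_F^2$, at least $2\ell$, and at least the number of these rows.

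**The distribution.** Let
$$\mathcal B=\{E\}\cup\{E^tXF,\ E^tXG:\ 0\le t\le h\}.$$
Estimating the row norms of all these matrices takes $\tilde O(1)$ passes and $\tilde O(r^2)$ operations. Average the resulting distributions, and use sampling matrices with $b=8|\mathcal B|\rho$ draws. For $B\in\mathcal B$ and any fixed $y$,
$$\mathbb E\|B^\top(\Pi-I)y\|^2\le\frac1b\sum_i\frac{\|B_i\|^2y_i^2}{\pi_i}\le\frac{\|B\|_F^2}{\rho}\|y\|^2.\tag{6}$$
In particular, $\mathbb E\|E\Pi y\|^2\le(c^2+1/8)\|y\|^2\le\|y\|^2/4$.

**The estimator.** With independent sampling matrices, let
$$Z_t=(XF)^\top\Pi_tE\,\Pi_{t-1}\cdots E\,\Pi_0XG,\qquad Z=\sum_{t=0}^hZ_t-F^\top D^{-1}G.$$
Then $\|\mathbb EZ-F^\top SG\|\le\eta/2$.

Evaluating $Z_t$ from right to left needs only the sampled rows of $X=HT$ and the sampled submatrices of $E=H-XDX^\top$. Each of these is applied in factored form, through matrices with $\tilde O(\rho)$ rows and columns. One copy of $Z$ therefore costs $\tilde O(\rho^2m)$ operations and no passes.

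**Second moments.** Fix a unit vector $x$. Let $y_0=XGx$ and $y_{j+1}=E\Pi_jy_j$. Telescoping gives
$$(Z_t-\mathbb EZ_t)x=\sum_{j=0}^t(E^{t-j}XF)^\top(\Pi_j-I)y_j .$$
The summands are martingale differences. We have $\mathbb E\|y_j\|^2\le4^{-j}\|XG\|^2$ and $\|E^{t-j}XF\|_F^2\le4^{-(t-j)}\|XF\|_F^2$. So (6) yields
$$\mathbb E\|(Z_t-\mathbb EZ_t)x\|^2\le(t+1)4^{-t}\,\|XF\|_F^2\|XG\|^2/\rho.$$

The transpose $Z_t^\top$ has the law of $Z_t$ with $F$ and $G$ exchanged. Summing over $t$ by the triangle inequality in $L^2$, and using $\|\mathbb EZ\|\le3$, we get
$$\|\mathbb EZ^\top Z\|\le u,\qquad\|\mathbb EZZ^\top\|\le u,\qquad\text{where }u=\Theta(1+v/\rho).$$

**Truncation.** The norm of $Z$ can have heavy tails. Put $L=2u/\eta$ and $Z^\flat=Z(I+Z^\top Z/L^2)^{-1}$. Computing $Z^\flat$ costs $O(\ell m^2)$ more operations.

If $\mathcal Z$ is the dilation of $Z$, then the dilation of $Z^\flat$ is $f(\mathcal Z)$, where $f(x)=x/(1+x^2/L^2)$. This function satisfies
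$$|f(x)|\le L/2,\qquad f(x)^2\le x^2,\qquad|f(x)-x|\le x^2/(2L).$$
The last inequality gives $\|\mathbb EZ^\flat-\mathbb EZ\|\le u/(2L)=\eta/4$. By the first two and Bernstein's inequality, the average of $\tilde O(u/\eta^2)$ copies of $Z^\flat$ is within $\eta/4$ of its mean. The total cost is $\tilde O(\eta^{-2}\rho m(\rho+v))$. ∎

### 5.2 Assembling the blocks

**Lemma 9.** *Let $W\succ0$ be explicit, with $\pm S\preceq2W$. Let $\varphi$ be the sum of the reciprocals of the eigenvalues of $W$, omitting the $q$ smallest eigenvalues. For $0<\eta\le1$, with high probability, $\tilde O(q+1)$ passes and $\tilde O(\eta^{-2}r(r^2+\varphi^2))$ operations produce $\tilde S$ with $\pm(\tilde S-S)\preceq\eta W$. Here $\tilde O$ also hides logarithms of $2+\|W\|+\|W^{-1}\|$.*

*Proof.* Divide the eigenvectors of $W$ into bands. Band $0$ holds those of the $q$ smallest eigenvalues. Group the rest by eigenvalue into dyadic intervals $[\delta_i,2\delta_i)$, in increasing order. There are $J=\tilde O(1)$ bands in all.

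Let $Q_i$ contain the eigenvectors of band $i$, and let $Q_{\ge i}$ contain those of bands $i$ and above. In this basis, the block lower triangle of $W^{-1/2}SW^{-1/2}$ consists of the block columns
$$F_i^\top SG_i,\qquad F_i=W^{-1/2}Q_{\ge i},\qquad G_i=W^{-1/2}Q_i.$$
Each has norm at most $2$. Estimate each to error $\eta/(3J)$, symmetrize the diagonal blocks, and fill in the upper triangle by symmetry. The total error is at most $\eta$. Undoing the scaling gives $\tilde S$.

For band $0$, apply the truncated Neumann series to each column, using $\tilde O(q)$ passes and $\tilde O(r^3)$ operations.

For $i\ge1$, use Lemma 8. Both $F_i$ and $G_i$ have squared spectral norm at most $1/\delta_i$ and squared Frobenius norm at most $\varphi$. Hence $v\le2\varphi/\delta_i$. The band has $m\le\min\{2\ell,2\delta_i\varphi\}$ columns. The scale $\delta_i$ cancels in the product:
$$rm(r+v)\le2\ell r^2+4r\varphi^2.\qquad∎$$

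### 5.3 Obtaining the weights

**Lemma 10.** *If $\tilde S$ is an $(\eta,\delta)$-approximation of $S$ with $\eta\le1/2$, then*
$$\big\||S|_\delta^{1/2}\,|\tilde S|_\delta^{-1}\,|S|_\delta^{1/2}-I\big\|=O\big(\eta\log(2+\|S\|/\delta)\big).$$

*Proof.* Put $N=|S|_\delta$. For $y\ge\delta$, let $T_y=N^{1/2}(S-iy)^{-1}N^{1/2}$ and $\tilde T_y=N^{1/2}(\tilde S-iy)^{-1}N^{1/2}$. Then $\|T_y\|\le\min\{1,\|N\|/y\}$ and $\|\tilde T_y^{-1}-T_y^{-1}\|\le\eta$. It follows that $\|\tilde T_y-T_y\|\le2\eta\|T_y\|^2$.

With $y=\sqrt{\delta^2+u^2}$, every real $s$ satisfies
$$(s^2+\delta^2)^{-1/2}=\frac2\pi\int_0^\infty\frac1y\operatorname{Im}\frac1{s-iy}\,du.$$
Apply this identity to $S$ and $\tilde S$. The norm in the statement is at most
$$\frac{4\eta}\pi\int_0^\infty\frac1y\min\Big\{1,\frac{\|N\|^2}{y^2}\Big\}\,du=O\big(\eta\log(2+\|S\|/\delta)\big).\qquad∎$$

*Proof of Lemma 7.* Recall that $\|S\|=O(1)$. Let $\eta=c_0/\log(2/\delta)$ for a small constant $c_0$. The zero matrix is an $(\eta,2^j\delta)$-approximation of $S$ once $2^j\delta\ge\|S\|/\eta$. We halve the resolution $\tilde O(1)$ times from there.

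Suppose $\tilde S$ is an $(\eta,2\delta')$-approximation, where $\delta'\ge\delta$. It is then a $(2\eta,\delta')$-approximation. By Lemma 10, the explicit matrix $W=|\tilde S|_{\delta'}$ satisfies
$$\tfrac12|S|_{\delta'}\preceq W\preceq2|S|_{\delta'}.$$
Lemma 9, run with this $W$ and accuracy $\eta/2$, returns an $(\eta,\delta')$-approximation.

It remains to bound $\varphi$. The ordered eigenvalues of $W$ are at least half those of $|S|_{\delta'}$. By Lemma 6, an index with $\sigma_j\ge1/2$ gives a reciprocal eigenvalue
$$(s_j^2+\delta'^2)^{-1/2}=O\Big(\min\Big\{\frac1\delta,\frac{\sigma_j^2}{|\sigma_j^2-1|}\Big\}\Big).$$
The other $O(r)$ reciprocal eigenvalues are $O(1)$. Deleting the $q$ largest gives $\varphi=O(\Phi_{q,\delta})$. Since $r\le\Phi_{q,\delta}$, the cost is as claimed. ∎

## 6 The lower bound

We hide a small Gaussian matrix in a large noisy one. A few products cannot determine whether the small matrix is nearly singular. The next lemma, proved in Appendix B, shows that reading a small fraction of the entries does not help. In it, $a_I$ denotes $a$ with the coordinates outside $I$ set to zero.

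**Lemma 11 (Invisible perturbations).** *Let $0<\zeta<1$ and $n,d\ge Q/\zeta$. Let $Y\in\mathbb R^{n\times Q}$ and $Z\in\mathbb R^{d\times Q}$. Let $\mathcal O\subseteq[n]\times[d]$ have size at most $\zeta^2nd/(16Q^2)$. There are sets $I\subseteq[n]$ and $J\subseteq[d]$ with the following property. Whenever $Y^\top a_I=0$ and $Z^\top b_J=0$, some matrix $M$ vanishes on $\mathcal O$ and satisfies*
$$Y^\top M=0,\qquad MZ=0,\qquad\|M-ab^\top\|_F^2\le20\,\zeta\,nd\,\|a\|_\infty^2\|b\|_\infty^2.$$

### 6.1 The hard inputs

Let $w=2Q+1=\Theta(q^2)$, with a sufficiently large implied constant. By the choice of $C$ we may assume $d\ge w^{11}$. Set
$$n=\bar\Phi^2,\qquad g=32w/\bar\Phi,\qquad\rho=wg.$$

Let $U=[U_1\ U_2]\in\mathbb R^{n\times2w}$ and $V=[V_1\ V_2]\in\mathbb R^{d\times2w}$ consist of columns of the orthonormal discrete cosine transforms. Their entries have modulus at most $\sqrt{2/n}$ and $\sqrt{2/d}$. For independent standard Gaussian matrices $\Delta\in\mathbb R^{w\times w}$ and $G\in\mathbb R^{n\times d}$, let
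$$A=UBV^\top+\frac{G}{2\sqrt n},\qquad B=\begin{pmatrix}I&\rho\Delta\\0&I\end{pmatrix}.$$

Write $A^\top A=VB^\top BV^\top+\frac14I+N$. Except with probability $e^{-\Omega(w)}$, the Gaussian bounds of Section 2 give
$$\|\Delta\|\le3\sqrt w,\qquad\|N\|=O(\sqrt{d/n}),\qquad\|V^\top NV\|=O(\sqrt{w/n}).$$
Call such an input *regular*.

For a regular input, in a basis extending $V$,
$$\pm N\preceq\operatorname{diag}\big((\|V^\top NV\|+10\|N\|^2)I,\ \tfrac15I\big).$$
The first coefficient is $O(\sqrt w/\bar\Phi)\le g/10$. So the top $2w$ eigenvalues of $A^\top A$ are within $g/10$ of those of $B^\top B+\frac14I$, and the others are at most $1/2$.

Each singular value $x$ of $\rho\Delta$ gives two eigenvalues $1+x^2/2\pm x\sqrt{1+x^2/4}$ of $B^\top B$. Since $x\le0.1$, these lie on opposite sides of $1$, at distances between $0.9x$ and $1.1x$. We distinguish two types of regular input.

- **Type I:** $\sigma_w(\Delta)\ge1/w$. All eigenvalues of $A^\top A$ are at distance at least $0.8g$ from $5/4$.
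- **Type II:** $\sigma_w(\Delta)\le1/(10w)$ and $\sigma_{w-1}(\Delta)\ge1/w$. Two eigenvalues are within $0.21g$ of $5/4$, and the rest are at distance at least $0.8g$.

Let $\lambda_\pm=5/4\pm g/2$. For both types,
$$\Phi(\lambda_\pm)\le2d+1+16w/g\le\bar\Phi.$$
The rank of $P_{\lambda_+}$ is $w$ for Type I and $w-1$ for Type II. Likewise, $P_{\lambda_-}-P_{\lambda_+}$ is zero for Type I and a rank-two projector for Type II. In the latter case it maps a random unit vector to one of norm at least $1/d$, with probability at least $0.99$.

Either algorithm in Theorem 4 therefore distinguishes the types with probability at least $3/4$. Suppose it reads at most $nd/w^{24}$ entries. Majority vote over $O(\log w)$ runs gives a test with error at most $w^{-2}$ on inputs of either type. The test uses at most $Q$ products and $nd/w^{23}$ entries, and we enforce these budgets on all inputs.

We show that no such test exists. This proves Theorem 4, since $w^{24}\le(2q)^C$ for large $C$.

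### 6.2 Resampling an input

Fix the random seed of the test and run it. Let $Y$ and $Z$ collect its left and right query vectors, padded with zero columns. Let $\mathcal O$ be the set of entries it reads. Apply Lemma 11 with $\zeta=w^{-10}$, and define
$$L=\{\alpha\in\mathbb R^w:\ Y^\top(U_1\alpha)_I=0\}.$$
This subspace has codimension at most $Q$.

We now reveal more information. First reveal the projection of every column of $\Delta$ onto $L^\perp$. Since $w>2Q$, we can then choose a unit vector $\beta$ with
$$Z^\top(V_2\beta)_J=0,\qquad\Delta\beta\in L.$$
Next reveal $\Delta$ on $\beta^\perp$. Let $\mathcal R$ denote everything revealed, including the transcript of the test.

All these observations are adaptively chosen linear functionals of the standard Gaussian vector $(\Delta,G)$. Conditioning on them one at a time shows that, given $\mathcal R$, this vector is Gaussian. Its covariance is the orthogonal projector onto their common kernel.

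Choose a unit vector $\nu$ orthogonal to $\Delta\beta^\perp$. Let $\alpha\in L$ be the unit vector along the projection of $\nu$ onto $L$, or any unit vector of $L$ if that projection is zero. Both choices depend only on $\mathcal R$. Every $\Delta^*$ consistent with $\mathcal R$ satisfies
$$\sigma_w(\Delta^*)\le\|\nu^\top\Delta^*\|=|\nu^\top\Delta^*\beta|\le|\alpha^\top\Delta^*\beta|.\tag{7}$$
We show that $x=\alpha^\top\Delta\beta$ remains uncertain given $\mathcal R$.

**Conditional variance.** Let $M$ be given by Lemma 11 for $a=U_1\alpha$ and $b=V_2\beta$. Move $(\Delta,G)$ in the direction
$$(\alpha\beta^\top,K),\qquad K=2\sqrt n\,\rho\,(M-ab^\top).$$
This changes $A$ by $\rho M$, which no query of the test detects. It also preserves the additional observations. So the direction lies in the common kernel. Moreover,
$$\|K\|_F^2\le320\,n\rho^2\zeta w^2=O(w^{-4})\le w^{-3}.$$
Consequently,
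$$1\ge\operatorname{Var}(x\mid\mathcal R)\ge(1+\|K\|_F^2)^{-1}\ge1-w^{-3}.\tag{8}$$

**Conditional mean.** The vectors $\alpha,\beta$ were chosen adaptively, so we need a bound that holds in all directions at once. We use the method of mixtures, as in [APS11].

View $\Delta$ as a vector in $\mathbb R^{w^2}$. Put $\mu=\mathbb E[\Delta\mid\mathcal R]$ and $\Gamma=I-\operatorname{Cov}(\Delta\mid\mathcal R)$, so that $0\preceq\Gamma\preceq I$. For each fixed $\vartheta$, the Gaussian moment generating function and the tower rule give
$$\mathbb E\exp\big(\langle\vartheta,\mu\rangle-\tfrac12\vartheta^\top\Gamma\vartheta\big)=1.$$
Integrating over $\vartheta\sim N(0,w^3I)$ yields
$$\mathbb E\Big[\det(I+w^3\Gamma)^{-1/2}\exp\big(\tfrac12\mu^\top(\Gamma+w^{-3})^{-1}\mu\big)\Big]=1.$$

By Markov's inequality, $\mu^\top(\Gamma+w^{-3})^{-1}\mu=O(w^2\log w)$ with probability at least $0.9$. For $\vartheta=\alpha\beta^\top$, (8) gives $\vartheta^\top(\Gamma+w^{-3})\vartheta\le2w^{-3}$. On this event, Cauchy–Schwarz gives
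$$|\mathbb E[x\mid\mathcal R]|^2=O(w^{-1}\log w)\le1.\tag{9}$$

*Proof of Theorem 4.* Draw $(\Delta^*,G^*)$ from the conditional law given $\mathcal R$, conditionally independently of $(\Delta,G)$. The two inputs have the same marginal law and produce the same transcript.

With probability at least $0.8$, both (9) and $\sigma_w(\Delta)\ge1/w$ hold. Given this, (7)–(9) show that $\sigma_w(\Delta^*)\le1/(10w)$ with probability $\Omega(1/w)$. Since $\Delta^*$ and $\Delta$ agree on $\beta^\perp$, we also have $\sigma_{w-1}(\Delta^*)\ge\sigma_w(\Delta)\ge1/w$. Both inputs are regular except with probability $e^{-\Omega(w)}$.

So with probability $\Omega(1/w)$, the first input has Type I and the second has Type II. The test gives them the same answer. Hence, for every seed, it errs on a random input that has one of the two types with probability $\Omega(1/w)$. Averaging over seeds contradicts the error bound $w^{-2}$. ∎

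## A The crude factorization

*Proof of Lemma 5.* The empty factorization works at any level $\tau\ge\|A\|_F$, and this norm can be estimated in $\tilde O(1)$ passes. We show how to halve the level. Effective dimension decreases with the level, so the earlier steps obey the same cost bound as the last.

Rescale so that the new level is $1$. Let $A=U_0\Sigma_0V_0^\top+E_0$ be the factorization at level $2$. Fix a small constant $\nu>0$.

**Sampling.** Suppose $B=U_0Y+E_B$ with $\|E_B\|=O(1)$ and $\|E_B\|_F^2=O(r)$. Apply (1) to $F=[U_0\ E_B]$. We have $Bx=F\binom{Yx}{x}$ and $\|Yx\|=O(\|Bx\|+\|x\|)$. So $\tilde O(r)$ draws give
$$\pm B^\top(\Pi-I)B\preceq\nu^2(B^\top B+I).\tag{10}$$

First use this for $B=A^\top$, with $V_0$ in place of $U_0$. Write the sampling matrix as $J_1J_1^\top$, with one column of $J_1$ per draw, and set $C=AJ_1$. By (1), $\|E_0J_1\|=O(1)$. The lower bound on the sampling probabilities gives $\|E_0J_1\|_F^2=O(r)$.

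We may therefore use (10) again, for $B=[A\ \ C]$ and $E_B=[E_0\ \ E_0J_1]$. Write this second sampling matrix as $J_2^\top J_2$, and read the small matrix $M=J_2C$. The two applications give
$$\pm(AA^\top-CC^\top)\preceq2\nu^2(CC^\top+I),\qquad\pm(C^\top C-M^\top M)\preceq2\nu^2(M^\top M+I).\tag{11}$$

Let $\hat U\Sigma\hat V^\top$ be the part of the SVD of $M$ with singular values at least $1$. Define
$$U=C\hat V\Sigma^{-1},\qquad V=A^\top J_2^\top\hat U\Sigma^{-1}.$$
Property 4 and the cost bounds follow from the construction.

**Accuracy.** By (11),
$$U^\top U=I+O(\nu^2),\qquad\|C(I-\hat V\hat V^\top)\|\le1+O(\nu^2).$$
Here and below, matrix errors are in spectral norm. Put
$$K=C^\top(CC^\top+\nu)^{-1}A,\qquad R=A-CK=\nu(CC^\top+\nu)^{-1}A.$$
The first part of (11) gives
$$\|R\|=O(\sqrt\nu),\qquad KK^\top=\big(I-\nu(C^\top C+\nu)^{-1}\big)^2+O(\nu).$$
In particular $\|K\|\le1+O(\nu)$.

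The second part of (11) gives $C^\top C+\nu\succeq(M^\top M+\nu)/2$. Hence $\hat V^\top(C^\top C+\nu)^{-1}\hat V\preceq2I$, and so $\hat V^\top KK^\top\hat V=I+O(\nu)$.

Since $R=[A\ \ C]\binom{I}{-K}$, inequality (10) gives $\|J_2R\|=O(\sqrt\nu)$. Therefore
$$V^\top=\Sigma^{-1}\hat U^\top(MK+J_2R)=\hat V^\top K+O(\sqrt\nu).$$
It follows that $V^\top V=I+O(\sqrt\nu)$ and
$$E_A=A-U\Sigma V^\top=C(I-\hat V\hat V^\top)K+O(\sqrt\nu).$$
For small $\nu$, we obtain Property 2 and $\|E_A\|\le2$.

**Size.** By (11), $\sigma_\ell(A)\ge1/2$, so $\ell\le5r$. The matrix $A-E_A$ has rank at most $\ell$, so $\sigma_{\ell+j}(E_A)\le\sigma_j(A)$. Thus
$$\|E_A\|_F^2\le4\ell+\sum_j\min\{\sigma_j^2,4\}=O(r).$$
The constants in these conclusions do not depend on those of the previous level. ∎

## B Invisible perturbations

*Proof of Lemma 11.* Let $t=\lfloor\zeta n/Q\rfloor$ and $t'=\lfloor\zeta d/Q\rfloor$. Then $t\ge\zeta n/(2Q)$, $t'\ge\zeta d/(2Q)$, and $|\mathcal O|\le tt'/4$.

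Call a row *light* if it contains at most $t'/(8Q)$ positions of $\mathcal O$. Call a column light if it contains at most $t/8$. By counting, all but $\zeta n$ rows and all but $\zeta d$ columns are light.

**Disjoint bases.** Any finite family of vectors in $\mathbb R^Q$ has a subfamily of size at most $Q$ that represents every member with coefficients in $[-1,1]$. To see this, take a basis of maximum volume within the span and use Cramer's rule. If the span is zero, take the empty set.

Apply this $t$ times to the light rows of $Y$, removing the chosen rows each time. This gives disjoint index sets $B_1,\dots,B_t$. Let $I$ be the set of light rows that remain. For each $i\in I$ and each $s$, there is a vector $f_{is}$ such that:

- $Y^\top f_{is}=0$;
- $f_{is}$ is supported on $\{i\}\cup B_s$;
- its $i$-th entry is $1$, and all its entries lie in $[-1,1]$.

Do the same for $Z$ on the indices of light columns, obtaining $B'_1,\dots,B'_{t'}$, the set $J$, and vectors $g_{js'}$. The complements of $I$ and $J$ have sizes at most $2\zeta n$ and $2\zeta d$.

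**Correcting one entry.** Fix $(i,j)\in\mathcal O\cap(I\times J)$. Call $(s,s')$ *good* if the rectangle $(\{i\}\cup B_s)\times(\{j\}\cup B'_{s'})$ meets $\mathcal O$ only at $(i,j)$.

For a uniformly random pair, $B_s\times\{j\}$ meets $\mathcal O$ with probability at most $1/8$. The set $(\{i\}\cup B_s)\times B'_{s'}$ meets it with probability at most $(Q+1)/(8Q)\le1/4$. So at least half of the pairs are good.

Let $N_{ij}$ be the average of $f_{is}g_{js'}^\top$ over the good pairs. Then $Y^\top N_{ij}=0$ and $N_{ij}Z=0$. On $\mathcal O\cup(I\times J)$, the matrix $N_{ij}$ equals $1$ at $(i,j)$ and vanishes elsewhere.

**Correcting all entries.** By scaling, assume $\|a\|_\infty=\|b\|_\infty=1$; if either vector is zero, take $M=0$. Set
$$M=a_Ib_J^\top-\sum_{(i,j)\in\mathcal O\cap(I\times J)}a_ib_jN_{ij}.$$
This matrix vanishes on $\mathcal O$, and $Y^\top M=0$ and $MZ=0$. Outside $I\times J$, its nonzero entries are of three kinds.

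- An entry in $B_s\times J$ receives at most $t/8$ contributions, each of size at most $2/t$.
- An entry in $I\times B'_{s'}$ receives at most $t'/(8Q)$ contributions, each of size at most $2/t'$.
- An entry in $B_s\times B'_{s'}$ receives at most $tt'/4$ contributions, each of size at most $2/(tt')$.

So every entry of $M$ has modulus at most $1$. Finally, $M$ agrees with $ab^\top$ on $(I\times J)\setminus\mathcal O$, a set that omits at most $5\zeta nd$ positions. Hence $\|M-ab^\top\|_F^2\le20\zeta nd$. ∎
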